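# Traitor tracing without time-sharing: a cube-root threshold against symbol-blind colluders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furon and Pérez-Freire showed that the rate of a binary probabilistic traitor tracing code becomes exponentially small when its time-sharing sequence is disclosed. This paper determines how much is recovered, over $q$ symbols, when the $c$ colluders know that sequence but can only tell which of their symbols are equal. We assume $2\le q\le c$ and the narrow-sense marking assumption, and rates are the usual mutual informations. The capacity of the joint decoder is $(q/c^2)(1-1/\Pi)^c$, where $\Pi=1^2+\dots+q^2$, up to a factor polynomial in $2+c/q^3$. For $c^{1/3}\ll q\ll c$, one fixed public symbol distribution achieves $(1+o(1))\,q/(2c^2)$ nats, which is also the capacity with secret time-sharing. The simple decoder reaches the same value when $c^{1/3}\ln^2c\ll q\ll c$. The exponent $1/3$ cannot be lowered. Against colluders who can also read their symbols, the joint capacity is $(1-1/q)^c$ up to a factor $O(c)$.

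## I. Introduction

A distributor who sells one content to many users can split it into chunks and watermark each chunk of each copy with a symbol. A group of $c$ dishonest users forges a new copy by selecting, for every chunk, one of the versions they hold [2]. A traitor tracing code must allow one of them to be identified from this forgery.

In the construction of Tardos [3], the symbols of a chunk are drawn from a distribution that is itself random and secret. Furon and Pérez-Freire [1] measured the worth of this *time-sharing* in the mutual information framework of Moulin [4]. They reached two conclusions for binary codes. Disclosing the time-sharing sequence (their Class-D) lowers the capacity from order $1/c^2$ to $2^{1-c}/c$ bits. On the other hand, hiding which version carries which symbol (their Class-B, the natural situation in multimedia) brings nothing to the joint decoder when the time-sharing distribution is symmetric.

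This article combines these two classes. The colluders know the symbol distribution, but not the correspondence between versions and symbols. We call them *Class-BD*. Against them, time-sharing is useless, and the distributor simply chooses one public distribution.

We have two aims. The first is to find the capacity against this class. Prop. 4 does so for the joint decoder and all $2\le q\le c$, up to a factor polynomial in $2+c/q^3$. For binary codes the exponential decay improves from $(1/2)^c$ to $(4/5)^c$. A rate polynomial in $1/c$ requires an alphabet of order $(c/\ln c)^{1/3}$, instead of $c/\ln c$ under Class-D.

The second aim is to decide when hidden symbols can replace secret time-sharing altogether. For $c^{1/3}\ll q\ll c$ the joint decoder loses nothing to first order (Prop. 5), whereas for $q\ll c^{1/3}$ it loses an unbounded factor. With an alphabet larger by a factor $\ln^2c$, the simple decoder loses nothing either (Prop. 6).

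The closest earlier works are the following.

- For binary codes, the capacity with secret time-sharing is asymptotically $1/(2c^2)$ nats [5], [6]. Škorić, Katzenbeisser and Celik [7] introduced $q$-ary Tardos codes with Dirichlet biases. For fixed $q$, Boesten and Škorić [8] obtained the asymptotic capacity $(q-1)/(2c^2)$ under a smoothness assumption on the attack. Huang and Moulin [9] identified the optimal Dirichlet distribution, and Oosterwijk, Škorić and Doumen [10] gave a matching simple decoder. These codes all keep the symbol distribution of each chunk secret. Our bounds let $q$ grow with $c$ and assume no smoothness.
- The secret scheme of Chor, Fiat and Naor [11] has no time-sharing. It uses the uniform distribution on an alphabet of size proportional to $c$.
- Finite sets of secret binary biases are studied in [5], [12]. The observation that a gap between bias values helps the colluders goes back, as far as we know, to Amiri and Tardos [5].

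We are not aware of an earlier study of Class-BD. Our proofs borrow two-point comparisons in the style of Chapman and Robbins [13], isotonic regression [14], and the principle behind moment matching that symmetric statistics are governed by a few power sums [15].

Sec. II sets up the model. Sec. III treats the joint decoder and Sec. IV the simple decoder. The longer proofs are in the appendices.

## II. Model

### A. Notation

Logarithms are natural and rates are in nats. We write $[q]=\{1,\dots,q\}$, and $a\ll b$ means $a/b\to0$ as $c\to\infty$. Throughout, $2\le q\le c$. The letter $K$ is a positive constant that may change from line to line. It is absolute, except in Appendices A-E and B, where it may depend on a fixed parameter $\varepsilon$.

### B. Probabilistic code with time-sharing

For each chunk, a probability vector $P$ on $[q]$ is drawn from a distribution $f$. The symbols of the users are then drawn independently from $P$. The code has *no time-sharing* when $f$ is a Dirac mass at a vector $p$.

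### C. Collusion process

*1) Mathematical model.* As in [1], attacks are memoryless and treat the colluders alike. Let $X_1,\dots,X_c$ be their symbols in a chunk, $N_a$ the number of these equal to $a$, and $Y$ the pirated symbol. An attack is given by the probabilities
$$\theta_a(N)=\Pr[Y=a\mid N].$$
The narrow-sense marking assumption, or restricted digit model, requires $\theta_a(N)=0$ when $N_a=0$. Let $\mathcal A$ be the set of these attacks.

A permutation $\pi$ of $[q]$ acts on vectors by $(\pi N)_{\pi(a)}=N_a$. An attack is *symbol-blind* if
$$\theta_{\pi(a)}(\pi N)=\theta_a(N)\qquad\text{for all }\pi,a,N.$$
Such colluders sort their copies into stacks of identical chunks and choose a stack from the stack sizes alone. Let $\mathcal B\subset\mathcal A$ be the set of these attacks. For $q=2$ it is Class-B of [1].

*2) Classes of colluders.*

- *Class-C* colluders ignore $P$ and use any attack in $\mathcal A$.
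- *Class-D* colluders know $P$ and choose an attack in $\mathcal A$ for each of its values.
- *Class-BD* colluders know $P$ and choose an attack in $\mathcal B$ for each of its values.

### D. Decoding families

The rates of the joint and simple decoders are
$$R_{\rm joint}(p,\theta)=\tfrac1c\,I(N;Y),\qquad R_{\rm simple}(p,\theta)=I(X_1;Y).$$
Both are convex in $\theta$. Since the $X_j$ are independent, $R_{\rm simple}\le R_{\rm joint}$. For either decoder, define
$$C^{C}=\sup_f\min_{\theta\in\mathcal A}\mathbb E\,R(P,\theta),\qquad C^{BD}=\sup_p\min_{\theta\in\mathcal B}R(p,\theta),\qquad C^{D}=\sup_p\min_{\theta\in\mathcal A}R(p,\theta).$$
No $f$ appears in the last two, because the colluders minimize separately for each value of $P$. The coding theorems behind these definitions are in [4] and [6, Sec. III]. Following [1], we call these quantities capacities, and all our bounds are bounds on them.

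**Proposition 1.** *For either decoder, $C^D\le C^{BD}\le C^C$.*

*Proof.* The first inequality holds because $\mathcal B\subset\mathcal A$. For the second, let $P=\pi p$ with $\pi$ uniform. For $\theta\in\mathcal A$ we have $R(\pi p,\theta)=R(p,\theta^\pi)$, where $\theta^\pi_a(N)=\theta_{\pi(a)}(\pi N)$. The average $\bar\theta$ of the $\theta^\pi$ lies in $\mathcal B$. Convexity gives $\mathbb E\,R(P,\theta)\ge R(p,\bar\theta)$. ∎

Thus the hidden labelling is a secret too: it acts as time-sharing among the permutations of one vector. In the multimedia scenario of [1], the watermarking key already supplies it.

## III. The joint decoder

### A. Colluders Class-C

We need the usual benchmark in a form that is uniform in $q$.

**Proposition 2.** *For $2\le q\le c$,*
$$\frac{q}{Kc^2}\le C^C_{\rm simple}\le C^C_{\rm joint}\le\frac q{c^2}.$$
*If $q\ll c$, then $C^C_{\rm joint}\le(1+o(1))\,q/(2c^2)$.*

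See Appendix A-B for the proof.

### B. Colluders Class-D

**Proposition 3.** *For $2\le q\le c$, we have $\frac1c(1-1/q)^c\le C^D_{\rm joint}\le2(1-1/q)^c$.*

*Proof.* Put $\eta=(1-1/q)^c$. The colluders can output a fixed most probable symbol whenever they hold it, which fails with probability at most $\eta$. Then $I(N;Y)\le H(Y)\le\eta\ln(eq/\eta)\le2c\eta$.

Conversely, take $p$ uniform. By the averaging in Prop. 1, some worst attack is symbol-blind, so that $Y$ is uniform. If the colluders hold $S$ distinct symbols, then $I(N;Y)\ge\mathbb E\ln(q/S)\ge\mathbb E[1-S/q]=\eta$. ∎

### C. Colluders Class-BD

*1) Any alphabet size.* Put $x_a=\sqrt{cp_a}$. The fluctuations of $\sqrt{N_a}$ around $x_a$ are at most of order one. Suppose that the sorted list $0,x_1,\dots,x_q$ has a wide gap. The colluders can then recognize the stacks lying above it, and choosing one of those uniformly reveals almost nothing. Since $\sum_a x_a^2=c$, all gaps can be bounded only if $q^3$ is at least of order $c$. The next result makes this precise.

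**Proposition 4.** *Let*
$$\Pi=\frac{q(q+1)(2q+1)}6,\qquad\tau=\frac c\Pi,\qquad\rho=1-\frac1\Pi .$$
*There is an absolute constant $K$ such that, for all $2\le q\le c$,*
$$\frac1K\,\frac q{c^2}\,\rho^c\ \le\ C^{BD}_{\rm joint}\ \le\ K(1+\tau)^3\,\frac q{c^2}\,\rho^c .$$
*The lower bound is achieved by $p_a=a^2/\Pi$.*

See Appendices A-C and A-D for the proof. Note that
$$q^3/3\le\Pi\le q^3,\qquad e^{-5\tau/4}\le\rho^c\le e^{-\tau}.$$
Together with Props. 2 and 3, this has three consequences for the joint decoder.

- The ratio $C^{BD}/C^C$ stays bounded away from zero if and only if $q=\Omega(c^{1/3})$.
- We have $C^{BD}\ge c^{-O(1)}$ if and only if $q=\Omega((c/\ln c)^{1/3})$. For $C^D$ the condition is $q=\Omega(c/\ln c)$.
- For fixed $q$, hiding the symbols improves the exponential decay, as Table I shows.

**Table I.** Limit of $(C_{\rm joint})^{1/c}$ for fixed $q$.

| $q$ | Class-D | Class-BD | Distribution used against Class-BD |
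|---|---|---|---|
| 2 | $1/2$ | $4/5$ | $(1,4)/5$ |
| 3 | $2/3$ | $13/14$ | $(1,4,9)/14$ |
| 4 | $3/4$ | $29/30$ | $(1,4,9,16)/30$ |
| 16 | $15/16$ | $1495/1496$ | $(1,4,\dots,256)/1496$ |

*2) Above the threshold.* To obtain the best constant, we place the $x_a$ at Gaussian quantiles. This imitates the profile of a typical Dirichlet$(1/2)$ vector, the bias recommended in [9].

Fix $0<\varepsilon<1$. Let $G:[0,1]\to[\varepsilon,1/\varepsilon]$ be the quantile function of a standard Gaussian variable conditioned on $[\varepsilon,1/\varepsilon]$. Define
$$x_a=\tfrac12+\sigma\big(G(a/q)-\varepsilon\big),\qquad p_a=x_a^2/c,\tag{1}$$
where $\sigma>0$ is determined by $\sum_ax_a^2=c$. Put $V_\varepsilon=\int_0^1(G-\varepsilon)^2$, which tends to $1$ as $\varepsilon\to0$.

**Proposition 5.** *Let $c^{1/3}\ll q\ll c$. For fixed $\varepsilon$, the distribution (1) satisfies*
$$\min_{\theta\in\mathcal B}R_{\rm joint}(p,\theta)\ge(V_\varepsilon-o(1))\,\frac q{2c^2}.$$
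*Consequently $C^{BD}_{\rm joint}$ and $C^C_{\rm joint}$ are both $(1+o(1))\,q/(2c^2)$.*

The inequality is proved in Appendix A-E. The consequence follows from Props. 1 and 2 by letting $\varepsilon\to0$.

For example, take $q=\lceil\sqrt c\,\rceil$. A fixed public distribution then achieves $(1/2+o(1))\,c^{-3/2}$ against symbol-blind colluders. Against colluders who can read their symbols, no public distribution achieves more than $e^{-(1-o(1))\sqrt c}$.

## IV. The simple decoder

The upper bounds of Sec. III also apply to the simple decoder. Lower bounds are harder. The simple rate depends only on the output probabilities and their first derivatives at $p$, and the colluders may try to cancel those derivatives. Symbol-blindness prevents this when the $x_a$ are dense enough.

**Proposition 6.** *Let $c^{1/3}\ln^2c\ll q\ll c$. For fixed $\varepsilon$, the distribution (1) satisfies*
$$\min_{\theta\in\mathcal B}R_{\rm simple}(p,\theta)\ge(V_\varepsilon-o(1))\,\frac q{2c^2}.$$
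*Consequently $C^{BD}_{\rm simple}=(1+o(1))\,q/(2c^2)$.*

See Appendix B for the inequality. The consequence follows as for Prop. 5.

By Prop. 4, $C^{BD}_{\rm simple}\ll q/c^2$ whenever $q\ll c^{1/3}$. Hence only the factor $\ln^2c$ in the lower limit on $q$ can be improved.

## V. Conclusion

The negative finding is that hidden symbols cannot replace time-sharing on small alphabets. For $q\ll c^{1/3}$, every public distribution loses a factor exponential in $c/q^3$.

The positive finding is that they can replace it on alphabets much smaller than the collusion. For $c^{1/3}\ll q\ll c$, a code with independent, identically distributed entries is asymptotically as good against symbol-blind colluders as the best secret time-sharing. The simple decoder suffices once $q\gg c^{1/3}\ln^2c$. The two conclusions of [1] recalled in the introduction therefore do not extend to this regime: time-sharing can be dropped, and ignorance of the symbols is then decisive.

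Two questions remain open. We do not know the exact constant in $C^{BD}_{\rm joint}$ when $q/c^{1/3}$ has a finite positive limit. Nor do we know whether the simple decoder needs a logarithmic factor.

## Appendix A. Proofs of the propositions about the joint decoder

### A. Common tools

For $w\ge0$ and $m>0$, let $D(w,m)=w\ln(w/m)-w+m$, and put $D(0,0)=0$. For every real $t$,
$$D(w,m)\ge wt-m(e^t-1),\tag{2}$$
$$(\sqrt w-\sqrt m)^2\le D(w,m)\le2(\sqrt w-\sqrt m)^2\Big(1+\ln^+\!\sqrt{w/m}\Big).\tag{3}$$
For (2), maximize over $t$. For (3), put $y=\sqrt{w/m}$, so that $D/m=2y^2\ln y-y^2+1$. This exceeds $(y-1)^2$ by $2yD(y,1)\ge0$. It also has a double zero at $y=1$ and second derivative $4(1+\ln y)$, which gives the upper bound.

Write $\lambda_a=cp_a=x_a^2$, $g_a=\Pr[Y=a]$ and $A_{ab}=\Pr[Y=a\mid X_1=b]$. For both decoders $cR=\sum_aJ_a$, with the nonnegative terms
$$J_a=\mathbb E\,D(\theta_a(N),g_a)\ \ \text{(joint)},\qquad J_a=\sum_b\lambda_bD(A_{ab},g_a)\ \ \text{(simple)}.$$
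The following fact is immediate from the definition of $\mathcal B$.

**Lemma 1.** *If $\theta\in\mathcal B$ and $\pi(b)=a$, then $\theta_a(N)$ has the same law under $\pi p$ as $\theta_b(N)$ has under $p$.*

**Lemma 2.** *Suppose that the colluders output $a$ with probability $w_a/W$. Here the $w_a\ge0$ depend on $N$ and on independent coins, and $W=\sum_aw_a\ge W_0>0$. Then, for any constants $m_a>0$,*
$$I(N;Y)\le W_0^{-1}\sum_a\mathbb E\,D(w_a,m_a).$$

*Proof.* Let $M=\sum_am_a$. Then $I(N;Y)\le\mathbb E\,D_{KL}(w/W\,\|\,m/M)$. Moreover $\sum_aD(w_a,m_a)=W\,D_{KL}(w/W\,\|\,m/M)+D(W,M)$. ∎

### B. Proof of Prop. 2

*Lower bound.* We use a variant of the Dirichlet computations of [7], [10]. Let $P$ be Dirichlet with all parameters $1/2$, and put $U=P_Y$. Given $(N,Y)$, the variable $U$ has a Beta law and $N_Y\ge1$. For $s>-3/2$,
$$(c+q/2+s)\,\mathbb E[U^{s+1}\mid N,Y]=(N_Y+1/2+s)\,\mathbb E[U^s\mid N,Y].\tag{4}$$
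Let $S=(\mathbf 1\{X=Y\}-U)\,U^{-2/3}$. Write $\mathbb E_1$ when $X=X_1$, and $\mathbb E_0$ when $X$ is a fresh sample from $P$. Thus $\mathbb E_0S=0$. Put $M=\mathbb E[(qU)^{-2/3}+(qU)^{1/3}]\ge1$.

Equation (4) with $s=-2/3$ gives
$$c\,\mathbb E_1S=\tfrac16\mathbb EU^{-2/3}+\big(\tfrac q2-\tfrac23\big)\mathbb EU^{1/3}\ge q^{2/3}M/6 .$$
With $s=-4/3$ it gives $\mathbb E[(N_Y/c)U^{-4/3}]\le9\,\mathbb EU^{-1/3}$. Therefore
$$\mathbb E_0S^2+\mathbb E_1S^2\le11\,\mathbb EU^{-1/3}\le11q^{1/3}M.$$
By the left side of (3) and the Cauchy–Schwarz inequality,
$$I(X_1;Y\mid P)\ge\frac{(\mathbb E_1S-\mathbb E_0S)^2}{2(\mathbb E_1S^2+\mathbb E_0S^2)}\ge\frac q{792c^2}.$$

*Upper bounds.* The interleaving attack $\theta_a=N_a/c$ is symbol-blind. For every $p$ it gives
$$I(N;Y)\le\sum_{a:\,p_a>0}\operatorname{Var}(N_a/c)/p_a\le q/c.$$

Now let $t=\sqrt{c/q}\to\infty$ and fix $0<\eta\le1/2$. Use the weights $w(N_a)$, where $w(n)=n\min\{1,(n/t)^\eta\}$. Their sum is at least $c-qt=(1-o(1))c$.

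Suppose $\lambda=\lambda_a\ge1$ and take $m_a=w(\lambda)$. The ratio $w(N_a)/w(\lambda)$ lies between $1$ and $(N_a/\lambda)^{1+\eta}$. For all $y\ge0$,
$$D(y^{1+\eta},1)\le\tfrac12(1+\eta)^2(y-1)^2+K|y-1|^3.$$
Since $\mathbb E(N_a-\lambda)^2\le\lambda$ and $\mathbb E|N_a-\lambda|^3\le K\lambda^{3/2}$, we obtain
$$\mathbb E\,D(w(N_a),m_a)\le\min\{1,(\lambda/t)^\eta\}\Big(\tfrac12(1+\eta)^2+K\lambda^{-1/2}\Big)\le\tfrac12(1+\eta)^2+Kt^{-\eta}.$$
If $\lambda_a<1$, take $m_a=w(1)=t^{-\eta}$. The expectation is then at most $t^{-\eta}\,\mathbb E\,D(N_a^{1+\eta},1)\le Kt^{-\eta}$.

Lemma 2 gives $R_{\rm joint}\le((1+\eta)^2+o(1))\,q/(2c^2)$, uniformly in $p$. Finally let $\eta\to0$. ∎

### C. Proof of the lower bound of Prop. 4

Take $p_a=a^2/\Pi$ and $\theta\in\mathcal B$. Put $v_a=\sqrt{g_a}$, with $v_a=0$ for $a\le0$. Fix $k\in[q]$.

For $a>k$, let $\mu$ be the law of $(X_1,\dots,X_c)$. Let $\mu'$ be its law after exchanging $p_a$ and $p_{a-k}$, and set $\alpha_a=\sum\min(\mu,\mu')$. By Lemma 1 and (3),
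$$\alpha_a(v_a-v_{a-k})^2\le2\,\mathbb E_\mu(\sqrt{\theta_a}-v_a)^2+2\,\mathbb E_{\mu'}(\sqrt{\theta_a}-v_{a-k})^2\le2(J_a+J_{a-k}).$$
For $a\le k$, set $\alpha_a=\Pr[N_a=0]\ge(1-k^2/\Pi)^c$. The marking assumption gives $\alpha_av_a^2\le J_a$.

Let $\alpha=\min_a\alpha_a$. Applying Cauchy–Schwarz in each residue class modulo $k$,
$$1=\sum_av_a^2\le\lceil q/k\rceil^2\sum_a(v_a-v_{a-k})^2\le\frac{16q^2}{\alpha k^2}\,I(N;Y).\tag{5}$$
It remains to bound $\alpha$. Note that $\sum\sqrt{\mu\mu'}=(1-k^2/\Pi)^c$.

*Case $\tau\le1$.* Take $k=\lceil\tau^{-1/2}\rceil$, which is at most $q$ because $\Pi/c\le q^2$. Then $k^2/\Pi\le4/5$ and $ck^2/\Pi\le4$, so $(1-k^2/\Pi)^c\ge e^{-20}$. Le Cam's inequality $\sum\min(\mu,\mu')\ge\frac12(\sum\sqrt{\mu\mu'})^2$ gives $\alpha\ge1/K$. By (5),
$$I(N;Y)\ge\frac1{K\tau q^2}\ge\frac q{3Kc}.$$

*Case $\tau>1$.* Take $k=1$, so that $\alpha_1=\rho^c$. For $a\ge2$, we have $\alpha_a=\rho^c\,\tilde{\mathbb E}\,e^{-|S|}$. Here $\tilde{\mathbb E}$ refers to the product law $\sqrt{\mu\mu'}/\rho^c$, and
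$$S=(N_a-N_{a-1})\ln\frac a{a-1}.$$
Under this law, $S$ is a sum of $c$ i.i.d. symmetric terms bounded by $\ln2$. Each has variance
$$\frac{2a(a-1)}{\Pi-1}\ln^2\frac a{a-1}\le\frac2{\Pi-1}\le\frac3\Pi .$$
Up to at most one term, $S=S'-S''$, with $S',S''$ i.i.d., centred, and of variance at most $3\tau/2$. By Chebyshev's inequality, $|S'|\le3\sqrt\tau$ with probability at least $5/6$. This range is covered by at most $7\sqrt\tau$ disjoint unit intervals. Hence $S'$ and $S''$ fall in the same interval with probability at least $(5/6)^2/(7\sqrt\tau)$.

It follows that $\alpha\ge\rho^c/(K\sqrt\tau)$. Since $\sqrt\tau\le\tau$, (5) gives $I(N;Y)\ge\rho^cq/(Kc)$. Dividing by $c$ completes both cases. ∎

### D. Proof of the upper bound of Prop. 4

For $\tau\le2$ the interleaving attack suffices, so let $\tau>2$. Relabel the symbols so that $x_1\le\dots\le x_q$. Put $x_0=u_0=N_0=0$ and $\delta=\sqrt\tau-1/\sqrt\tau$. Then $\delta^2\ge\max(\tau-2,\,1/2)$.

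*Step 1: selecting the gaps.* Let $y_a=x_a-a\delta$. Let $u$ be the Euclidean projection of $y$ onto the cone $\{0\le u_1\le\dots\le u_q\}$. Since $x$ belongs to this cone, $\langle u,x\rangle\ge\langle y,x\rangle$. As $\|x\|=\sqrt c$, Cauchy–Schwarz gives
$$\|u\|\ge\sqrt c-\delta\sqrt\Pi=\sqrt c/\tau .\tag{6}$$

We claim that
$$x_{a'}-x_a\ge u_{a'}-u_a+\delta\,\frac{a'-a+1}2\qquad\text{if }0\le a<a'\le q\text{ and }u_a<u_{a'}.\tag{7}$$
Let $T_b=\sum_{j\ge b}(y_j-u_j)$, with $T_{q+1}=0$. Perturbing $u$ along the indicator of $\{j\ge b\}$ shows that $T_b\le0$, with equality when $u_b>u_{b-1}$.

Let $b'$ be the first index with $u_{b'}=u_{a'}$. Then $\sum_{j=b'}^{a'}(y_j-u_j)=-T_{a'+1}\ge0$. Since $x_{a'}$ is at least the average of $x_{b'},\dots,x_{a'}$,
$$x_{a'}\ge u_{a'}+\delta(a'+b')/2.$$
If $a\ge1$, let $b$ be the last index with $u_b=u_a$. Then $\sum_{j=a}^b(y_j-u_j)=T_a\le0$, and so
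$$x_a\le u_a+\delta(a+b)/2.$$
For $a=0$ this holds with $b=0$. Subtracting, and using $b'\ge b+1$, proves (7).

*Step 2: inversions are rare.* For $a<a'$, the Chernoff bound gives
$$\Pr[N_a\ge N_{a'}]\le\big(1-(x_{a'}-x_a)^2/c\big)^c.$$
If $x_{a'}-x_a\ge\delta+t$ with $t\ge0$, the right side is at most
$$(1-\delta^2/c)^ce^{-2\delta t}\le(\rho+2/c)^ce^{-2\delta t}\le K\rho^ce^{-2\delta t}.$$
By (7), whenever $u_a<u_{a'}$,
$$\Pr[N_a\ge N_{a'}]\le K\rho^c\exp\Big(-(u_{a'}-u_a)-\frac{a'-a}2\Big).\tag{8}$$

*Step 3: the attack.* Rank the symbols by increasing $N_a$, breaking ties uniformly at random, and let $r(a)$ be the rank of $a$. Select $a$ with probability $u_{r(a)}^2/\|u\|^2$. If the selected symbol is absent, output the symbol of rank $q$ instead. This attack lies in $\mathcal B$. Let $w_a/\|u\|^2$ be its output probabilities given the ranking.

Put $B=\sum_bu_b\mathbf 1\{N_b=0\}$. Absent symbols have the lowest ranks, so the total weight transferred to rank $q$ is at most $B^2$. Therefore
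$$t_a:=|\sqrt{w_a}-u_a|\le|u_{r(a)}-u_a|+B.$$

Let $j\in\{2,4\}$. Minkowski's inequality and (8), with lower index $0$, give
$$(\mathbb EB^j)^{1/j}\le K\rho^{c/j}\sum_bu_be^{-u_b/j}e^{-b/(2j)}\le K\rho^{c/j}.$$
If $r(a)>a$, then by counting, some symbol $a'\ge r(a)$ has a lower rank than $a$. For this symbol, $N_a\ge N_{a'}$ and $u_{r(a)}-u_a\le u_{a'}-u_a$. The case $r(a)<a$ is symmetric. Hence, by (8),
$$\sum_a\mathbb E|u_{r(a)}-u_a|^j\le2\sum_{a<a'}(u_{a'}-u_a)^j\Pr[N_a\ge N_{a'}]\le Kq\rho^c.$$
Altogether, $\sum_a\mathbb E[t_a^2+t_a^4]\le Kq\rho^c$.

Finally put $\eta=\rho^{c/2}$ and $m_a=(u_a+\eta)^2$. We have $\sqrt{w_a/m_a}\le\max(1,t_a/\eta)$ and $\ln(1/\eta)\le\tau$. So (3) yields
$$D(w_a,m_a)\le2(t_a+\eta)^2(1+\tau+t_a)\le K\tau(\eta^2+t_a^2+t_a^4).$$
Lemma 2 and (6) give $I(N;Y)\le K\tau^3q\rho^c/c$. ∎

### E. Proof of Prop. 5

Fix $\varepsilon$, take $p$ from (1), and assume $c^{1/3}\ll q\ll c$. All error terms are uniform in the symbols and in $\theta\in\mathcal B$. We have
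$$\sigma^2=(1+o(1))\frac c{qV_\varepsilon}\to\infty,\qquad\delta:=\frac\sigma q=\Theta\big(\sqrt{c/q^3}\big)\to0.$$
The function $G$ is smooth on $[0,1]$, with $G'>0$ and $G''=GG'^2$.

Let $k\to\infty$ be an integer with $k\delta\to0$, so that also $k/q\to0$. For $1\le a\le q-k$,
$$\ell_a:=x_{a+k}-x_a=(1+o(1))\,k\delta\,G'(a/q)\to0.$$
Each of the $k$ gaps between $x_a$ and $x_{a+k}$ equals $(1+o(1))\ell_a/k$.

The next lemma reduces both decoders to a local inequality.

**Lemma 3.** *Suppose there is a probability vector $(\nu_0,\dots,\nu_k)$ such that, uniformly for $1\le a\le q-k$ and $0\le F\le2/(\varepsilon\sigma)$,*
$$\sum_j\nu_jJ_{a+j}\ge\frac F{2\ell_a}(g_{a+k}-g_a)-(1+o(1))\frac{F^2}2\sum_j\nu_jg_{a+j}-o(1/c).\tag{9}$$
*Then $R\ge(V_\varepsilon-o(1))\,q/(2c^2)$.*

*Proof.* We first show that, for both decoders,
$$J_a\ge g_a/8\qquad\text{if }x_a\le3/4.\tag{10}$$
For the joint decoder, $J_a\ge g_a\Pr[N_a=0]\ge g_a(1-\lambda_a)$. For the simple decoder, the marking assumption gives $\lambda_aA_{aa}=\mathbb E[\theta_aN_a]\ge g_a$. Thus
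$$J_a\ge\lambda_aD(g_a/\lambda_a,g_a)=g_a(\lambda_a-1-\ln\lambda_a).$$
Both bounds imply (10), since $\lambda_a\le9/16$.

Let $a_0$ be the number of symbols with $x_a\le2/3$. Then $a_0=\Theta(1/\delta)$, and $x_{a_0+k}\le3/4$ for large $c$. Put $h=1/(GG')$, so that $h'=-(1+G^{-2})$. Define $B_a=0$ for $a\le0$, and otherwise
$$B_a=\frac q{2k\sigma^2}\,h(a/q)\min\{1,a/a_0\}.$$
Apply (9) with
$$F=2\ell_aB_a\le\frac{1+o(1)}{\sigma G(a/q)},$$
and sum over $a\le q-k$. The additive errors total $o(q/c)=o(\sigma^{-2})$. Collecting the coefficient of each $g_b$, and using $B_b\ge0$ for $b>q-k$, we get
$$cR\ge\sum_bg_b\Big(B_{b-k}-B_b-\frac{1+o(1)}{2\sigma^2G(b/q)^2}\Big)-o(\sigma^{-2}).$$
For $b>a_0+k$, the formula for $h'$ shows that the bracket equals $(1+o(1))/(2\sigma^2)$. For $b\le a_0+k$, since $h$ decreases,
$$B_{b-k}-B_b\ge-\frac{Kq}{\sigma^2a_0}\ge-\frac K\sigma .$$
Using $\sum_bg_b=1$ and then (10),
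$$cR\ge\frac{1-o(1)}{2\sigma^2}-\frac K\sigma\sum_{b\le a_0+k}g_b\ge\frac{1-o(1)}{2\sigma^2}-\frac{8K}\sigma\,cR.$$
The lemma follows because $\sigma\to\infty$. ∎

We now verify (9) for the joint decoder, with $k=\lceil\delta^{-1/2}\rceil$ and $\nu_0=\nu_k=1/2$. Write $\ell=\ell_a$. Shift the window cyclically: let $p'_a=p_{a+k}$ and $p'_{a+j}=p_{a+j-1}$ for $j\in[k]$, leaving the other entries unchanged. One coordinate of $x$ moves by $\ell$, and $k$ coordinates move by $O(\ell/k)$. Hence
$$\|x'-x\|^2=(1+o(1))\ell^2.$$

Let $\mu,\mu'$ be the laws of $(X_1,\dots,X_c)$ under $p,p'$. Their log-likelihood ratio is
$$\Lambda=\ln(\mu'/\mu)=\sum_j2\ln(x'_{X_j}/x_{X_j}).$$
Since every $x_b\ge1/2$, its terms are bounded by $K\ell$. Under either law, $\operatorname{Var}\Lambda\le(4+o(1))\ell^2$. Put
$$\xi=\frac{\mu'-\mu}{\mu'+\mu}=\tanh\frac\Lambda2,\qquad v=\mathbb E_{\mu'}\xi=-\mathbb E_\mu\xi .$$
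Then
$$0\le v\le\sum(\sqrt{\mu'}-\sqrt\mu)^2\le\|x'-x\|^2=o(1).$$

Let $\beta=F/(\ell(1-v))$. Under either law, set $T=\beta(\xi-\mathbb E\xi)$. We claim that
$$\mathbb Ee^T-1\le(1+o(1))F^2/2.\tag{11}$$
As $\xi$ is a $\frac12$-Lipschitz function of $\Lambda$, we have $\mathbb ET^2\le(1+o(1))F^2$. The Taylor remainder is at most $\mathbb E\psi(T)$, where $\psi(t)=|t|^3e^{|t|}$ is convex.

Let $\Lambda'$ be an independent copy of $\Lambda$ and $U=|\Lambda-\Lambda'|/\ell$. Jensen's inequality gives $\mathbb E\psi(T)\le\mathbb E\psi(FU)$. Now $(\Lambda-\Lambda')/\ell$ is a sum of independent, centred, uniformly bounded terms with bounded total variance. Hence $\mathbb Ee^U\le K$. Since $F\to0$, the remainder is $O(F^3)$, which proves (11).

By Lemma 1, $J_{a+k}=\mathbb E_{\mu'}D(\theta_a,g_{a+k})$. Apply (2) with $t=T$ to this expression and to $J_a=\mathbb E_\mu D(\theta_a,g_a)$. The linear terms add up to
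$$\beta\,\mathbb E_\mu[\theta_a(\xi+v)]+\beta\,\mathbb E_{\mu'}[\theta_a(\xi-v)]=\beta(1-v)(g_{a+k}-g_a).$$
With (11), we obtain
$$J_a+J_{a+k}\ge\frac F\ell(g_{a+k}-g_a)-(1+o(1))\frac{F^2}2(g_a+g_{a+k}).$$
This is (9), and Lemma 3 completes the proof. ∎

## Appendix B. Proof of the proposition about the simple decoder

We keep the notation of Appendix A-E. Put $d=\lceil\ln c\rceil$ and $k=\lceil d\,\delta^{-1/3}\rceil$. The hypothesis of Prop. 6 gives $\delta d^3\to0$, and hence
$$\kappa:=d^2/k\to0,\qquad k^3\delta^2\to0.$$
By Lemma 3, it suffices to prove (9) with $\nu_j=1/k$ for $0\le j<k$.

Fix $a$ and write $\ell=\ell_a$. Let $\mathcal W=\{a,\dots,a+k\}$ and $\mathcal W'=\mathcal W\setminus\{a+k\}$. Let $\bar\lambda$ be the mean of the $\lambda_b$ over $\mathcal W$, and put $z_b=\lambda_b-\bar\lambda$. On this window,
$$\lambda_b=(1+o(1))x_a^2,\qquad\Delta_b:=z_{b+1}-z_b=(1+o(1))\,2x_a\ell/k\quad(b\in\mathcal W').$$

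### A. Reduction to one variable

**Lemma 4.** *Let $\eta=2/\sqrt{d!}$. For large $c$, there are polynomials $H$ and $Q_b$ ($b\in\mathcal W$) of degree at most $d$ such that, for all distinct $b,e\in\mathcal W$,*
$$|H(z_b)-g_b|\le\eta,\qquad|Q_b(z_e)-A_{be}|\le\eta,\qquad|H'(z_b)+Q_b(z_b)-A_{bb}|\le\eta.$$

*Proof.* Let $\mathbb E^\circ$ refer to the symbol distribution equal to $\bar\lambda/c$ on $\mathcal W$ and to $p$ elsewhere. For $\zeta\in\mathbb R^{\mathcal W}$, let $\chi_\zeta(e)=\zeta_e/\bar\lambda$ on $\mathcal W$, and $\chi_\zeta(e)=0$ elsewhere. Define the polynomials
$$\gamma_b(\zeta)=\mathbb E^\circ\Big[\theta_b(N)\prod_{j=1}^c\big(1+\chi_\zeta(X_j)\big)\Big].$$
Their derivatives are
$$\partial_e\gamma_b(\zeta)=\mathbb E^\circ\Big[\theta_b(N)\prod_{j=2}^c\big(1+\chi_\zeta(X_j)\big)\ \Big|\ X_1=e\Big].$$
Thus $\gamma_b(z)=g_b$ and $\partial_e\gamma_b(z)=A_{be}$ for all $b,e\in\mathcal W$.

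We have $\mathbb E^\circ\chi_z=0$. For large $c$,
$$c\,\mathbb E^\circ\chi_z^2=\sum_ez_e^2/\bar\lambda=O(k\ell^2)=O(k^3\delta^2)\le1.$$
The part of degree $i$ of either product is a sum of at most $\binom ci$ orthogonal terms at $\zeta=z$. Its $L^2$ norm is therefore at most $1/\sqrt{i!}$.

Let $\tilde\gamma_b$ be the part of $\gamma_b$ of degree at most $d$. Since $0\le\theta_b\le1$, this truncation changes the value and each first derivative at $z$ by at most $\sum_{i\ge d}1/\sqrt{i!}\le\eta$.

The attack is symbol-blind, and $\mathbb E^\circ$ is invariant under permutations of $\mathcal W$. So $\tilde\gamma_b$ is one and the same polynomial, for every $b$, of $\zeta_b$ and the remaining variables, and it is symmetric in the latter. Expressing it through power sums,
$$\tilde\gamma_b(\zeta)=\Psi(\zeta_b,S_1,\dots,S_d),\qquad S_i=\sum_{e\in\mathcal W\setminus\{b\}}\zeta_e^i .$$
Here $\Psi$ does not depend on $b$, and has degree at most $d$ when $S_i$ is given weight $i$.

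With $s_i=\sum_{e\in\mathcal W}z_e^i$, set
$$H(t)=\Psi(t,s_1-t,\dots,s_d-t^d),$$
$$Q_b(t)=\sum_{i=1}^di\,t^{i-1}\frac{\partial\Psi}{\partial S_i}(z_b,s_1-z_b,\dots,s_d-z_b^d).$$
Then $\tilde\gamma_b(z)=H(z_b)$. The chain rule gives $\partial_e\tilde\gamma_b(z)=Q_b(z_e)$ for $e\ne b$, and $\partial_b\tilde\gamma_b(z)=H'(z_b)+Q_b(z_b)$. ∎

### B. Sampling polynomials on the window

Let $L=[z_a,z_{a+k}]$. We use the $L^1$ Markov inequality of Hille, Szegő and Tamarkin [16]. It states that every real polynomial $Q$ of degree at most $n$ satisfies
$$\int_L|Q'|\le Kn^2|L|^{-1}\int_L|Q|,$$
with $K$ absolute.

**Lemma 5.** *For large $c$, there are numbers $\omega_b=(1+o(1))\Delta_b$ and $\alpha_{be}$, indexed by distinct $b,e\in\mathcal W'$, such that $\sum_e\alpha_{be}^2=O(\kappa)$ and*
$$\int_LQ=\sum_{b\in\mathcal W'}\omega_bQ(z_b),\qquad Q(z_b)=\sum_{e\in\mathcal W'\setminus\{b\}}\alpha_{be}Q(z_e)$$
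*for every polynomial $Q$ of degree at most $d$.*

*Proof.* Let $\deg Q\le2d$. For $\phi=Q$ and for $\phi=|Q|$,
$$\Big|\int_L\phi-\sum_{b\in\mathcal W'}\Delta_b\phi(z_b)\Big|\le\max_b\Delta_b\int_L|Q'|\le K\kappa\int_L|Q|.$$
The choice $\phi=|Q|$ gives $\int_L|Q|\le2\sum_b\Delta_b|Q(z_b)|$. The error for $\phi=Q$ is therefore a linear functional bounded by $K\kappa\sum_b\Delta_b|Q(z_b)|$. By the Hahn–Banach theorem, it equals $\sum_be_b\Delta_bQ(z_b)$ with $|e_b|\le K\kappa$. Take $\omega_b=(1+e_b)\Delta_b$.

Next,
$$\max_L|Q|\le|L|^{-1}\int_L|Q|+\int_L|Q'|\le K\kappa\sum_{e\in\mathcal W'}|Q(z_e)|.$$
Apply this to $Q^2$ with $\deg Q\le d$, and move the term $e=b$ to the left. We get $Q(z_b)^2\le K\kappa\sum_{e\ne b}Q(z_e)^2$. The Riesz representation of the functional $Q\mapsto Q(z_b)$ provides the $\alpha_{be}$. ∎

### C. Proof of Prop. 6

For $b,e\in\mathcal W'$, put $s_{bb}=1$ and $s_{be}=-\alpha_{be}$ when $e\ne b$. Lemma 5, applied to $Q=1$, gives $\sum_es_{be}=0$. Also $\sum_es_{be}^2=1+o(1)$.

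By Lemmas 4 and 5,
$$H'(z_b)=\sum_es_{be}A_{be}+O(\sqrt k\,\eta).$$
Integrating $H'$ over $L$ with the weights $\omega_b$, and using $|L|\le c$ and $k\le c$,
$$g_{a+k}-g_a=\sum_{b\in\mathcal W'}\omega_b\sum_es_{be}A_{be}+O(c^2\eta).\tag{12}$$

For $b,e\in\mathcal W'$, define
$$\beta_b=\frac{k\omega_bF}{2\ell}=(1+o(1))\,x_aF,\qquad t_{be}=\frac{\beta_bs_{be}}{\lambda_e}.$$
Since $x_a\ge1/2$, we have $t_{be}=O(F)=o(1)$. Moreover
$$\sum_e\lambda_et_{be}=0,\qquad\sum_e\lambda_et_{be}^2=(1+o(1))F^2.$$
Keep only the terms $e\in\mathcal W'$ in $J_b$ and apply (2):
$$J_b\ge\sum_e\lambda_e\big(A_{be}t_{be}-g_b(e^{t_{be}}-1)\big)=\beta_b\sum_es_{be}A_{be}-(1+o(1))\frac{F^2}2g_b .$$
Average this over $b\in\mathcal W'$ and insert (12). The result is (9), with additive error $O(c^2\eta F/\ell)$. We have $F/\ell=O(c)$, and $\eta=2/\sqrt{\lceil\ln c\rceil!}$ is smaller than every fixed power of $1/c$. So this error is $o(1/c)$, and Lemma 3 completes the proof. ∎
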